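# Distribution-free testing of joint components in multi-source factor models with independent heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in data integration is whether several blocks share a component exactly or merely contain similar ones. We show that it can be answered without a noise model, even when signal and noise have the same spectral size. The noise entries need only be independent and centered, with variances bounded above and below and uniformly integrable squares. Each may have its own unknown law. We consider delocalized signals of fixed rank, above a threshold that reduces to the Baik–Ben Arous–Péché threshold for equal variances. Cycle statistics then estimate the alignment of the score subspaces at the root-$n$ rate with no gap condition. A two-way jackknife gives a test of the joint rank whose level is asymptotically exact when the remaining directions are separated. If the individual subspaces are linearly independent, as they always are for two blocks, its local power approaches the exact minimax value under given variance bounds. That value is the same as for known Gaussian noise.

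## 1 Introduction

Multi-source data consist of several blocks of measurements on the same subjects. Integrative factor models divide the signal of each block into a joint part, whose scores are common to all blocks, and an individual part (Lock et al., 2013). The division depends on the *joint rank*, the dimension of the intersection of the score subspaces.

AJIVE (Feng et al., 2018) and DIVAS (Prothero et al., 2024) choose this rank by comparing sample angles with perturbation bounds. Kim and Jung (2026) turned the choice into a testing problem. Using Bao et al. (2021), they calculate how much noise attenuates the cosine between two sample singular vectors, and they detect angles of larger order than $n^{-1/4}$. Their theory assumes homoscedastic Gaussian noise and distinct singular values, and it leaves a rigorous test for subspaces open. The noise assumption matters, since any fixed error in the attenuation shifts the standardized statistic by order $\sqrt n$. With heavy tails, the leading sample singular vectors need not estimate the signal at all.

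Inference under more general noise is available for group factor models (Andreou et al., 2019), principal components (Yan et al., 2024) and pairs of networks (Brahma et al., 2026), in regimes where the signal dominates the noise. Song et al. (2026) obtain minimax rates for estimating the shared subspace under Gaussian noise. Li (2025) and Du et al. (2026) find detection thresholds in Gaussian two-view models. Closest to our setting, Bao et al. (2026) estimate spikes and the correlation of two signals under heteroscedastic noise by random splitting. To our knowledge, no calibrated test of the joint rank is known for unknown heteroscedastic noise at bounded signal-to-noise ratio.

We construct such a test and determine how much power is lost by not knowing the noise. Under Assumption 1 below, we prove three results.

1. The joint rank is recovered whenever the smallest nonzero angle is of larger order than $n^{-1/4}$ (Theorem 3).
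2. A studentized test has asymptotically exact level when the non-joint directions are separated (Theorem 4).
3. With linearly independent individual subspaces, the worst-case local power of this test comes arbitrarily close to that of the best test for known Gaussian noise at the upper variance bound (Theorem 5).

The statistics are sums over self-avoiding cycles. Such sums were used for spectral moments by Kong and Valiant (2017), for detection and weak recovery by Hopkins and Steurer (2017) and Li (2025), and for weak recovery under heavy tails by Ding et al. (2020). Here we need their exact fluctuations at the root-$n$ scale, a variance estimator, and a proof that they lose no information. The variance estimator has the form of the two-way cluster formula of Cameron et al. (2011).

Section 2 describes the model, Section 3 the cycle statistics, and Section 4 the procedures and their optimality. All proofs are in the Supplementary Material.

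## 2 Multi-source factor model with unknown noise

We observe $K\ge2$ centered blocks
$$X_k=A_k+E_k\in\mathbb R^{p_k\times n},\qquad A_k=\sqrt n\,U_kF_k^\top ,$$
where $A_k$ is deterministic of rank $r_k\geq 1$ and $U_k$ has $r_k$ orthonormal columns. Put
$$D=\sum_kr_k,\qquad F=[F_1,\dots,F_K],\qquad G=F^\top F,\qquad G_{kl}=F_k^\top F_l .$$
Let $V_k$ be an orthonormal basis of $\operatorname{row}(A_k)$. Write $P_k=V_kV_k^\top$ and $H_k=F_kF_k^\top$.

The *alignment spectrum* $0\le\nu_1\le\dots\le\nu_D$ consists of the eigenvalues of $\mathcal L=KI_D-[V_k^\top V_l]_{k,l}$. Since
$$a^\top\mathcal La=\sum_{k<l}\|V_ka_k-V_la_l\|^2, \tag{1}$$
the joint rank $r_J=\dim\bigcap_k\operatorname{row}(A_k)$ is the number of zero eigenvalues. For $K=2$, the smallest eigenvalues are $1-\cos\vartheta_i$, where the $\vartheta_i$ are the principal angles.

Let $S_k$ be the matrix with entries $\operatorname{Var}(E_{k,ij})/n$, and let $\|\cdot\|$ be the operator norm.

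**Assumption 1.** The numbers $K$ and $r_k\le1/\tau$ are fixed, where $\tau\in(0,1)$ is a known constant.

1. *High-dimensional regime:* $\tau\le p_k/n\le1/\tau$.
2. *Noise:* all entries of $E_1,\dots,E_K$ are independent, with mean zero and variances in $[\tau,1/\tau]$. Their squares are uniformly integrable over $k,i,j,n$.
3. *Supercritical condition:* the eigenvalues of $G_{kk}$ lie in $[\|S_k\|+\tau,\,1/\tau]$.
4. *Delocalization:* for each of $U_k$ and $F_k$, the sixth powers of the row norms sum to at most $1/(\tau n^2)$.

Limits are taken along arbitrary sequences of models satisfying this assumption.

For constant variance $\sigma_k^2$ we have $\|S_k\|=\sigma_k^2\sqrt{p_k/n}$, so condition 3 is the supercritical condition of Kim and Jung without their spacing requirement. Thresholds of this form also occur for non-backtracking matrices (Stephan and Massoulié, 2022). Condition 2 allows discrete noise and infinite third moments.

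Some restriction like condition 4 is needed. If a loading is a coordinate vector, adding a Gaussian vector to its score has the same effect as raising the noise variance of that feature. Unrestricted noise covariance would cause this confounding for every loading.

## 3 Theoretical foundation of cycle statistics

### 3.1 Construction

For each block, fix a multiple $\kappa_k$ of $\tau/8$ with
$$\|S_k\|+\tau/4\le\kappa_k\le\|S_k\|+\tau/2. \tag{2}$$
Section 4.1 chooses it from the data. Let $\mathcal O_k^0=\{z\in\mathbb C:|z|\le\kappa_k+\tau/8\}$, and let $\mathcal O_k^1$ be the closed disc with diameter $[\kappa_k+\tau/4,\,2/\tau]$.

A function holomorphic near two disjoint closed discs can be approximated uniformly on them by polynomials, with error decaying geometrically in the degree (Walsh, 1935). Apply this to $z^{-2}\mathbf 1_{\mathcal O_k^1}$ and multiply by $z^2$. We obtain a real polynomial $f_k$ of degree $O(\log n)$, divisible by $z^2$, with
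$$|f_k-\mathbf 1_{\mathcal O_k^1}|\le\eta_n:=n^{-K/\tau-2}\quad\text{on }\mathcal O_k^0\cup\mathcal O_k^1 .$$

Consider words $\omega$ in noncommuting letters $x_1,\dots,x_K,\pi_1,\dots,\pi_K$ that contain at least one letter $\pi_k$. A *trace polynomial* $\Psi$ is a real polynomial in the symbols $\operatorname{tr}\omega$. Its population value is obtained by setting $x_k=H_k$ and $\pi_k=P_k$. This is a rational function of $G$, written $\Psi(G)$.

Put $Z_k=X_k/\sqrt n$ and substitute $x_k=Z_k^\top Z_k$ and $\pi_k=f_k(Z_k^\top Z_k)$. When the result is expanded in the entries, each term is a collection of closed walks alternating between subjects and features. The *cycle statistic* $T_\Psi$ keeps only the terms in which no subject or feature is visited twice. No entry is then squared, so the noise laws do not affect $\mathbb ET_\Psi$.

### 3.2 Asymptotic normality and studentization

For a subject or feature $v$, let $\delta_vT_\Psi$ be the decrease in $T_\Psi$ when its column or row is set to zero. Define $\delta_eT_\Psi$ likewise for a single entry $e$, and put
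$$\widehat V_\Psi=\sum_v(\delta_vT_\Psi)^2-\sum_e(\delta_eT_\Psi)^2 .$$

**Theorem 1 (Asymptotic distribution of cycle statistics).** *Suppose Assumption 1 holds, and fix $\Psi$.*

*(a) There is a bounded deterministic sequence $v_n$ such that the Lévy distance between the law of $\sqrt n\{T_\Psi-\Psi(G)\}$ and $N(0,v_n)$ tends to zero. Also $n\widehat V_\Psi=O_p(1)$.*

*(b) If the population value of $\Psi$ vanishes whenever $r_J\ge r$, and $\nu_r\to0$, then $n\widehat V_\Psi=v_n+o_p(1)$.*

The leading fluctuations come from paths of noise entries. A path has one more vertex than it has edges, so $\widehat V_\Psi$ counts its variance exactly once.

## 4 Method

### 4.1 Noise level and signal rank estimation

Let $\hat s_k$ be the operator norm of the matrix with entries $\min(X_{k,ij}^2,n^{1/4})/n$. Take $\kappa_k$ to be the multiple of $\tau/8$ nearest to $\hat s_k+3\tau/8$. Let $\hat r_k$ be the integer nearest to $T_{\operatorname{tr}\pi_k}$. These choices are held fixed in the jackknife.

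**Lemma 2.** *Under Assumption 1, with probability tending to one, (2) holds and $\hat r_k=r_k$ for all $k$. Theorem 1 and the results below hold with these estimated inputs.*

### 4.2 Joint rank estimation

By Newton's identities, the coefficients of $\chi(z)=\det(zI-\mathcal L)$ are polynomials in $\operatorname{tr}(\sum_kP_k)^s$, $s\le D$. Replace each coefficient by its cycle statistic to obtain $\hat\chi$. Let $\hat\nu_1\le\dots\le\hat\nu_D$ be the real parts of the roots of $\hat\chi$.

**Theorem 3 (Estimation without gap conditions).** *Under Assumption 1, $\max_i|\hat\nu_i-\nu_i|=O_p(n^{-1/2})$. Hence, if $t_n\to\infty$ and $\nu_{r_J+1}\ge2t_n/\sqrt n$, then $\#\{i:\hat\nu_i\le t_n/\sqrt n\}=r_J$ with probability tending to one.*

### 4.3 A test of the joint rank

Fix $1\le r\le\min_kr_k$. Put $\Delta_r=\nu_1+\dots+\nu_r$ and $D_r=D-(K-1)r$. We test $\Delta_r=0$ against $\Delta_r>0$.

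Write $\mathrm e_i$ for the $i$th elementary symmetric function of the eigenvalues of a matrix. The basic trace polynomial is $\Psi_0=\mathrm e_{D-r+1}(\mathcal L)$, a coefficient of $\chi$ up to sign. We reduce its variance using two families of controls.

- **Type I:** $\pm(\operatorname{tr}\omega-\operatorname{tr}\omega')$, where $\omega'$ replaces every $x_k$ in $\omega$ by $\pi_kx_k$. The population value is always zero.
- **Type II:** $\mathrm e_{D_r+1}(a^\top aG)$, where $a$ is a noncommutative polynomial with rational coefficients in $G$ and the $K$ block projectors of $\mathbb R^D$. The population value is nonnegative. It vanishes under the null, because then $\operatorname{rank}G\le D_r$.

To write a Type II control as a trace polynomial, use $\operatorname{tr}(G_{k_1k_2}\cdots G_{k_mk_1})=\operatorname{tr}(H_{k_1}\cdots H_{k_m})$ and represent $H_k$ by $\pi_kx_k$.

Enumerate all controls as $\Psi_1,\Psi_2,\dots$ and fix $b\ge1$. For $\theta\in[0,b]^b$ let $\Psi^\theta=\Psi_0+\sum_{i\le b}\theta_i\Psi_i$. Choose $\hat\theta$ to minimize $n\widehat V_{\Psi^\theta}+\|\theta\|^2/b$. Reject when
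$$T_{\Psi^{\hat\theta}}>z_\alpha\max(\widehat V_{\Psi^{\hat\theta}},0)^{1/2},\qquad z_\alpha=\Phi^{-1}(1-\alpha). \tag{3}$$

**Theorem 4 (Exact asymptotic level).** *Suppose Assumption 1 holds and $\nu_{r+1}$ is bounded away from zero. For fixed $b$ and $\alpha\in(0,1)$, the rejection probability of (3) tends to $\alpha$ if $\Delta_r=0$, and to one if $\sqrt n\,\Delta_r\to\infty$.*

### 4.4 Optimality

Fix $y_k>0$, $\sigma_k>0$ and a Gram matrix $G_0$ with joint rank $r$, such that
$$\operatorname{rank}G_0=D_r,\qquad \lambda_{\min}(G_{0,kk})>\sigma_k^2\sqrt{y_k}.$$
The rank condition says that the individual subspaces are linearly independent. It is automatic for $K=2$. Take $\tau$ sufficiently small in terms of these quantities.

Call a sequence of models *local* if it satisfies Assumption 1, $p_k/n\to y_k$, $G\to G_0$, and every noise variance in block $k$ is at most $\sigma_k^2$.

**Theorem 5 (No loss of minimax power).** *There are constants $\varsigma_b\downarrow\varsigma\in(0,\infty)$, determined by $(G_0,y,\sigma)$, such that the following holds for every $t>0$.*

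*(a) Along every local sequence with $\sqrt n\,\Delta_r\to t$, test (3) satisfies*
$$\liminf_n\mathbb P(\text{reject})\ge\Phi(t/\varsigma_b-z_\alpha).$$

*(b) Let the noise be $N(0,\sigma_k^2)$ with $\sigma_k$ known. Consider any tests with asymptotic level at most $\alpha$ along all local Gaussian sequences with $\Delta_r=0$. Along some local Gaussian sequence with $\sqrt n\,\Delta_r\to t$, they satisfy*
$$\limsup_n\mathbb P(\text{reject})\le\Phi(t/\varsigma-z_\alpha).$$

Thus $\Phi(t/\varsigma-z_\alpha)$ is the minimax local power both for the whole noise class and for its Gaussian member. The test uses neither $G_0$ nor $\sigma$. The constant $\varsigma$ is given by the quadratic minimization (S7). Part (b) with $K=2$ and $r=1$ also shows that the resolution in Theorem 3 cannot be improved.

### 4.5 Computation

**Proposition 6.** *Under Assumption 1, for fixed $\Psi$ and $a>0$, a randomized algorithm computes $T_\Psi$ and $\widehat V_\Psi$ to within $o_p(n^{-a})$ in $n^{O(1)}$ arithmetic operations.*

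Taking $a=D+1$ preserves all the results above.

## 5 Conclusions

For delocalized supercritical signals, independence and second-moment conditions suffice to separate joint from individual components at the optimal resolution. With linearly independent individual subspaces, they also suffice for the optimal constant.

Several limitations remain. The exponent in Proposition 6 is large, so the construction is not yet a practical algorithm, and we report no numerical experiments. The optimal constant is reached by letting $b\to\infty$ after $n\to\infty$. Finally, we do not claim that every block must be supercritical, since pooling can reveal weaker signals (Li, 2025; Du et al., 2026).

# Supplementary Material: technical details and proofs

The constant $C$ may change between occurrences and may depend on $K$, $\tau$ and $\Psi$. The $\kappa_k$ are deterministic except in the proof of Lemma 2.

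## S1 Expansion of cycle statistics

Regard subjects as vertices of type $0$, features of block $k$ as vertices of type $k$, and entries as edges. Put $W_e=E_e/\sqrt n$ and $s_e=\operatorname{Var}W_e$. Set $\kappa_e=\kappa_k$ on block $k$.

Assign types $0,\dots,K$ to the summands of $\mathbb R^{2D}=\mathbb R^D\oplus\mathbb R^{r_1}\oplus\dots\oplus\mathbb R^{r_K}$. Let $q_v$ be the row of $F$ or $U_k$ at $v$, placed in the summand of its type. Set
$$\Theta=\begin{pmatrix}0&I_D\\I_D&0\end{pmatrix},\qquad \Gamma=\sum_vq_vq_v^\top=\operatorname{diag}(G,I_D).$$
Then $Z_{vv'}=B_{vv'}+W_{vv'}$ with $B_{vv'}=q_v^\top\Theta q_{v'}$. Also $\sum\|q_v\|^6\le C/n^2$, and hence $\sum\|q_v\|^4\le C/n$.

Call a matrix $M$ with typed coordinates *graded* if only its blocks $M_{0k}$ and $M_{k0}$ can be nonzero. Define $\Psi_n(M)$ by substituting $x_k=M_{0k}M_{k0}$ and $\pi_k=f_k(x_k)$. Define $\Psi(M)$ by taking $\pi_k$ instead to be the Riesz projector of $x_k$ for $\mathcal O_k^1$.

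We use matrices of the form
$$M=\begin{pmatrix}\Gamma'\\L\end{pmatrix}\Theta\begin{pmatrix}I&R^\top\end{pmatrix}+\begin{pmatrix}0&0\\0&N\end{pmatrix}. \tag{S1}$$
Here $\Gamma',L,R$ are complex and preserve types, and $N$ is graded with $\|N_{0k}\|,\|N_{k0}\|\le\sqrt{\kappa_k}$. Let $m$ be the size of $M$.

Let $\Pi_k$ be the Riesz projector of $M_{k0}M_{0k}$ for $\mathcal O_k^1$, and let $\iota$ be the inclusion of $\mathbb C^{r_k}$. Put
$$\mathsf r_k=\Pi_k\iota(\iota^\top\Pi_k\iota)^{-1/2},\qquad \mathsf l_k=(\iota^\top\Pi_k\iota)^{-1/2}\iota^\top\Pi_k,\qquad \widehat G_{kl}=\mathsf l_kM_{k0}M_{0l}\mathsf r_l .$$
Call $\Psi$ *pure* if its words are products of factors $\pi_k$ and $\pi_kx_k$.

**Lemma S1.** *There is $\epsilon>0$ such that, when $\|\Gamma'-\Gamma\|,\|L\|,\|R\|\le2\epsilon$, these quantities are analytic and*
$$|\Psi(M)|\le Cm^C,\qquad |\Psi_n(M)-\Psi(M)|\le Cm^C\eta_n,$$
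$$\|\widehat G-G\|\le C(\|\Gamma'-\Gamma\|+\|L\|^2+\|R\|^2).$$
*If $\Psi$ is pure, then $\Psi(M)=\Psi(\widehat G)$.*

*Proof.* At $\Gamma'=\Gamma$ and $L=R=0$, we have $M_{k0}M_{0k}=G_{kk}\oplus N_{k0}N_{0k}$. Its resolvent is bounded by $C$ outside the interiors of the two discs. By a Neumann series this persists under small perturbations. It transfers to $M_{0k}M_{k0}$ through $(z-AB)^{-1}=z^{-1}\{I+A(z-BA)^{-1}B\}$. Cauchy's formula gives analyticity and the first two bounds.

At the unperturbed point $\widehat G=G$. Conjugation by $\operatorname{diag}(I,-I)$ shows that $\widehat G$ is even in $(L,R)$. This gives the third bound, after shrinking $\epsilon$.

Finally, $\Pi_k$ has rank $r_k$, so $\mathsf l_k\mathsf r_k=I$ and $\mathsf r_k\mathsf l_k=\Pi_k$. Therefore
$$\pi_k=M_{0k}\mathsf r_k\widehat G_{kk}^{-1}\mathsf l_kM_{k0},\qquad \pi_kx_k=M_{0k}\mathsf r_k\mathsf l_kM_{k0}. \tag{S2}$$
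Comparison with $P_k=F_kG_{kk}^{-1}F_k^\top$ and $H_k=F_kF_k^\top$ proves the last claim. ∎

A *pattern* $\mathcal S$ is a vertex-disjoint union of paths and cycles. A single vertex counts as a path. Let $c(\mathcal S)$ be the sum of the terms of $T_\Psi$ containing $\mathcal S$, with the factors on its edges omitted and the other factors evaluated at $B$.

Every closed walk in $T_\Psi$ has at least four edges, so $T_\Psi$ is multilinear. Hence
$$T_\Psi=\sum_{\mathcal S}c(\mathcal S)W_{\mathcal S},\qquad W_{\mathcal S}=\prod_{e\in\mathcal S}W_e . \tag{S3}$$
The sum is over patterns without isolated vertices, and its terms are orthogonal.

A pattern with $c(\mathcal S)\ne0$ has boundedly many cycles, and each component switches block boundedly often. We restrict all sums to patterns with these two properties. In (S3), patterns also have $O(\log n)$ vertices.

For a path $\gamma$, let $\gamma_-,\gamma_+$ be its ends and $w_\gamma$ its sequence of types. A bar denotes reversal of a sequence. For a pattern, let $h$ be its number of paths, let $m$ be $2D$ plus its number of vertices, and put
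$$g(\mathcal S)=\prod_{\text{paths }\gamma}\|q_{\gamma_-}\|\,\|q_{\gamma_+}\|\ \prod_{e\in\mathcal S}\kappa_e^{-1/2}.$$

**Lemma S2.**

*(a) $|c(\mathcal S)|\le Cm^C(Ch)^hg(\mathcal S)$, with an additional factor $\eta_n$ if $\mathcal S$ contains a cycle.*

*(b) For each fixed $a$, summing over patterns with $h$ paths and no isolated vertex gives*
$$\sum m^ag(\mathcal S)^2\,\mathbb EW_{\mathcal S}^2\le C(C/n)^h .$$

*(c) $c(\emptyset)=\Psi(G)+O(1/n)$. There are matrices $\phi_\Psi(w)=\phi_\Psi(\bar w)^\top$, continuous in $G$ and independent of $\kappa$, such that for paths with between $1$ and $O(\log n)$ edges,*
$$c(\gamma)=q_{\gamma_-}^\top\phi_\Psi(w_\gamma)q_{\gamma_+}+O\{m^Cn^{-1/2}g(\gamma)\}.$$
*The first term is $O\{m^Cg(\gamma)\}$ for paths of every length.*

*Proof.* Let $\zeta_v=2e^{\mathrm i\beta_v}$, where the angles are independent with density $(1+\cos\beta)/(2\pi)$. Then $\mathbb E\zeta_v=1$ and $\mathbb E\zeta_v^s=0$ for $s\ge2$. Weighting each visit to $v$ by $\zeta_v$ and averaging therefore enforces self-avoidance. This is a scalar analogue of the square-zero variables of Koutis (2008).

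Orient the components of $\mathcal S$ and take its vertices as the extra coordinates in (S1). Choose the ingredients as follows.

- $\Gamma'=\sum_{v\notin\mathcal S}\zeta_vq_vq_v^\top$.
- $N$ has entry $\sqrt{\kappa_e}$ on each oriented edge. One edge of each cycle is further multiplied by a variable of modulus one.
- $L$ has row $t_\gamma q_{\gamma_+}^\top$ at $\gamma_+$, and $R$ has row $t'_\gamma q_{\gamma_-}^\top$ at $\gamma_-$. Their other rows vanish.

A walk can enter a path only at its start and leave only at its end. Summing over a vertex outside $\mathcal S$ produces the factor $\Gamma'$. Thus $c(\mathcal S)\prod_e\sqrt{\kappa_e}$ is the sum, over orientations, of the coefficient of the product of all the variables in $\mathbb E_\zeta\Psi_n(M)$.

The omitted vertices contribute at most $C\sqrt{m/n}$ to $\Gamma$. For $m=O(\log n)$, Hoeffding's inequality gives
$$\mathbb E\|\Gamma'-\Gamma\|^s\le C_s(m/n)^{s/2},\qquad \mathbb P(\|\Gamma'-\Gamma\|>\epsilon)\le Ce^{-n/C}.$$
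The exceptional event is negligible. On it $\|M\|\le C$, so $|\Psi_n(M)|\le n^C$, because $f_k$ has degree $O(\log n)$ and is bounded on a fixed disc.

Apply Cauchy's estimate on the torus
$$|t_\gamma|\,\|q_{\gamma_+}\|=|t'_\gamma|\,\|q_{\gamma_-}\|=\epsilon/\sqrt h .$$
With Lemma S1 this proves the first part of (a). A cycle of $\mathcal S$ is a direct summand of $M$ on which all the Riesz projectors vanish. So $\Psi(M)$ does not depend on its variable, which gives the factor $\eta_n$.

For (b), note that $\|S_k\|/\kappa_k\le\beta_0<1$ and $s_e\le C/n$. The vector $(\|q_v\|^2)_v$ has bounded $\ell^1$ norm, so its image under $S_k$ or $S_k^\top$ has Euclidean norm $O(n^{-1/2})$. Paths with $\ell$ edges and given types therefore contribute at most $C\beta_0^\ell/n$. Cycles contribute at most $C\beta_0^\ell$, since $\|S_k\|_F\le C$. There are $O(\ell^C)$ type sequences. Multiplying over components proves (b).

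The first claim in (c) follows from Taylor's formula and $\mathbb E\Gamma'=\Gamma$. For one oriented path, consider the coefficient of $tt'$ in $\Psi(M)$ at $\Gamma'=\Gamma$, divided by $\prod_e\sqrt{\kappa_e}$. It is bilinear in the two end vectors. Diagonal conjugation shows that it does not depend on $\kappa$. As a limit of coefficients of $\Psi_n$, it vanishes for paths that switch block too often. Add the two orientations to define $\phi_\Psi$. Cauchy's estimate and the bound on $\mathbb E\|\Gamma'-\Gamma\|$ give the remaining claims. ∎

Summing over unoriented paths with at least one edge, define
$$Y(\phi)=\sqrt n\sum_\gamma q_{\gamma_-}^\top\phi(w_\gamma)q_{\gamma_+}W_\gamma .$$
By Lemma S2, patterns with a cycle or with at least two paths contribute variance $O(n^{-2})$ to (S3). Hence
$$\sqrt n\{T_\Psi-\Psi(G)\}=Y(\phi_\Psi)+o_{L^2}(1). \tag{S4}$$

Inserting a path of type $(k,0,l)$ into a closed signal walk replaces one factor $G_{kl}$ by $q_{\gamma_-}q_{\gamma_+}^\top$. So, for symmetric $\dot G$, the differential of the population value is
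$$d\Psi(\dot G)=\tfrac12\sum_{k,l}\langle\phi_\Psi(k,0,l),\dot G_{kl}\rangle_F . \tag{S5}$$

## S2 Proof of Theorem 1

Put $Y=Y(\phi_\Psi)$ and $v_n=\operatorname{Var}Y$. Let $Y_v$ and $Y_e$ be the parts of $Y$ coming from paths through $v$ and $e$. By orthogonality,
$$\mathbb E\Big(\sum_vY_v^2-\sum_eY_e^2\Big)=v_n .$$

**Truncation.** First discard paths longer than $\ell$. Then discard paths with an end satisfying $n\|q_v\|^2>\ell'$. Finally, truncate the entries $E_e$ at $\ell'$ and recenter them.

For $\ell$ large, and then $\ell'$ large, these steps change $Y$, $(Y_v)_v$ and $(Y_e)_e$ arbitrarily little in mean square, uniformly in $n$. The three steps use, respectively, Lemma S2, the bound $\sum\|q_v\|^4\le C/n$, and uniform integrability. Differences attached to distinct paths remain orthogonal.

After truncation, a path with $\ell_i$ edges contributes a term of size $O(n^{-1/2-\ell_i/2})$. The joint cumulant of $s$ terms vanishes unless their union is connected and every edge is covered at least twice. Such a union has at most $1+\sum_i\ell_i/2$ vertices. So the $s$th cumulant of $Y$ is $O(n^{1-s/2})$, which proves asymptotic normality. The same count with four paths shows that $\sum Y_v^2$ and $\sum Y_e^2$ have variance $O(1/n)$. Removing the truncation gives
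$$\sum_vY_v^2-\sum_eY_e^2=v_n+o_p(1).$$

**The jackknife.** From (S3),
$$\delta_vT_\Psi=\sum_{\mathcal S\ni v}c(\mathcal S)W_{\mathcal S}+\sum_{\mathcal S\not\ni v}c(\mathcal S\cup\{v\})W_{\mathcal S},$$
$$\delta_eT_\Psi=\sum_{\mathcal S\ni e}c(\mathcal S)\{W_{\mathcal S}+B_eW_{\mathcal S\setminus e}\}.$$
We have $g(\mathcal S\cup\{v\})=\|q_v\|^2g(\mathcal S)$ and $\max_eB_e^2/s_e=O(n^{-1/3})$. Lemma S2 therefore gives
$$\mathbb E\sum_v\{\sqrt n\,\delta_vT_\Psi-Y_v-\sqrt n\,c(\{v\})\}^2+\mathbb E\sum_e\{\sqrt n\,\delta_eT_\Psi-Y_e\}^2\to0 .$$
Since $|c(\{v\})|\le C\|q_v\|^2$, part (a) follows.

For (b) it remains to show that $n\sum_vc(\{v\})^2\to0$. By the proof of Lemma S2, $c(\{v\})$ is the derivative of $\Psi(\Gamma'\Theta)$ at $\Gamma$ in direction $q_vq_v^\top$, up to an error $O(n^{-1/2}\|q_v\|^2)$.

Pass to a subsequence with $G\to G_0$, so that $G_0$ has joint rank at least $r$. Small symmetric changes of the feature blocks of $\Gamma$ preserve this joint rank. So do changes of $G_0$ supported on its range. The derivative at the limit vanishes in these directions. Thus
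$$|c(\{v\})|\le o(1)\|q_v\|^2+C\|q_v\|\,\|q_v^\perp\|,$$
where $q_v^\perp$ is the component in $\ker G_0$ for subjects and is zero for features. Since $\sum\|q_v^\perp\|^2\to0$,
$$\sum_v\|q_v\|^2\|q_v^\perp\|^2\le\Big(\sum_v\|q_v\|^6\Big)^{1/2}\Big(\sum_v\|q_v^\perp\|^2\Big)^{1/2}=o(1/n).\qquad∎$$

## S3 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Replacing $X_k$ by $E_k$ changes $\hat s_k$ by at most $2n^{1/8}\|A_k\|_F/n=o(1)$. By uniform integrability, the mean of the resulting matrix is within $o(1)$ of $S_k$. Its centered version $\Xi$ satisfies
$$\mathbb E\|\Xi\|^4\le\mathbb E\operatorname{tr}(\Xi\Xi^\top)^2=O(n^{-1/2}).$$
Thus $\hat s_k=\|S_k\|+o_p(1)$, which gives (2).

At most three grid values per block satisfy (2). The approximations in Sections S1 and S2 and below hold for all of them simultaneously, and $Y(\phi_\Psi)$ does not depend on the choice. Finally, $T_{\operatorname{tr}\pi_k}=r_k+o_p(1)$. ∎

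*Proof of Theorem 3.* Let $z$ be at distance $d\in[n^{-1/2},1]$ from $\{\nu_i\}$. Apply Section S1 to the pure polynomial $\Psi$ representing $\chi(z)$; complex coefficients cause no change. By Lemma S1,
$$\Psi(M)=\det\{(z-K)I+\operatorname{diag}(\widehat G_{kk})^{-1}\widehat G\}.$$
Since $\mathcal L$ is symmetric,
$$|\Psi(M)/\chi(z)-1|\le(1+C\|\widehat G-G\|/d)^D-1 .$$
Also $|\chi(z)|\ge n^{-D/2}$, so errors carrying a factor $\eta_n$ are negligible.

The empty pattern gives $|c(\emptyset)/\chi(z)-1|\le C/(\sqrt n\,d)$. For $1\le h\le D$, shrink the torus in Lemma S2 by the factor $\sqrt d$. This gives
$$|c(\mathcal S)/\chi(z)|\le Cm^Cd^{-h}g(\mathcal S).$$
Patterns with $h>D$ contribute variance $O(n^{-D-1})$ before division by $|\chi(z)|^2$. Altogether,
$$\mathbb E|\hat\chi(z)/\chi(z)-1|^2\le C/(nd^2).$$

Now fix $x\ge1$ and put $d=x/\sqrt n$. The points at distance between $d$ and $3d$ from $\{\nu_i\}$ have area $O(d^2)$. By the mean value inequality, the supremum of $|\hat\chi/\chi-1|^2$ over points at distance $2d$ has expectation at most $C/x^2$.

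When this supremum is below one, Rouché's theorem shows that $\hat\chi$ and $\chi$ have equally many roots in each component of the open $2d$-neighborhood of $\{\nu_i\}$. These components have disjoint real projections and diameter at most $4Dd$. Hence $\max_i|\hat\nu_i-\nu_i|\le4Dx/\sqrt n$ with probability at least $1-C/x^2$. ∎

## S4 Proof of Theorem 4

Suppose first that $\Delta_r\to0$. Pass to a subsequence along which $G\to G_0$ and the covariance matrix of $(Y(\phi_{\Psi_i}))_{i\le b}$ converges. By Theorem 1 and polarization, $n\widehat V_{\Psi^\theta}$ converges in probability, uniformly in $\theta$, to a convex quadratic $v(\theta)$. So $\hat\theta$ converges to the unique minimizer $\theta^*$ of $v(\theta)+\|\theta\|^2/b$.

We check that $v(\theta^*)>0$. Put $\nu_*=\prod_{i>r}\nu_i(G_0)>0$ and $\dot G=\operatorname{diag}(G_{0,kk})$. Along $G_0+s\dot G$, the zero eigenvalues of $\mathcal L$ become $(K-1)s/(1+s)$. The controls vanish at $s=0$ and are nonnegative for $s>0$. Hence, for every $\theta\ge0$,
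$$d\Psi^\theta(\dot G)\ge r(K-1)\nu_* . \tag{S6}$$
Paths of types $(k,0,l)$ alone give
$$v(\theta)\ge\tfrac12\tau^2\sum_{k,l}\|\phi_{\Psi^\theta}(k,0,l)\|_F^2,$$
which is positive by (S5) and (S6).

Under the null, all the population values vanish. So $\sqrt n\,T_{\Psi^{\hat\theta}}\Rightarrow N(0,v(\theta^*))$, and the rejection probability tends to $\alpha$.

If $\sqrt n\,\Delta_r\to\infty$, use $\Psi^{\hat\theta}(G)\ge\Psi_0(G)\ge\Delta_r\prod_{i>r}\nu_i$. Theorem 1(a) then gives $\sqrt n\,T_{\Psi^{\hat\theta}}\to\infty$ in probability, while $n\widehat V_{\Psi^{\hat\theta}}=O_p(1)$. ∎

## S5 Proof of Theorem 5

Write $G$ for $G_0$, and set $y_0=1$. We normalize the latent coordinates by putting $\widetilde\Theta=\Gamma^{1/2}\Theta\Gamma^{1/2}$ and $q_v=\Gamma^{1/2}\tilde q_v$, and by replacing $\phi(w)$ with $\Gamma^{1/2}\phi(w)\Gamma^{1/2}$. Then $Y(\phi)$ has its previous form with $\tilde q$ in place of $q$.

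**Step 1: the constant, and part (a).** For a type sequence $w=(a_0,\dots,a_\ell)$ with $\ell\ge1$, let
$$\mu(w)=\prod_{0<i<\ell}y_{a_i}\prod_{\text{edges }e}\sigma_e^2,$$
where $\sigma_e=\sigma_k$ on block $k$. Let $\mathcal H$ be the Hilbert space of families with $\phi(\bar w)=\phi(w)^\top$, where $\phi(w)$ is supported on block $(a_0,a_\ell)$, under
$$\langle\phi,\phi'\rangle=\tfrac12\sum_w\mu(w)\langle\phi(w),\phi'(w)\rangle_F .$$

When all variances equal $\sigma_k^2$, we have $\operatorname{Var}Y(\phi_\Psi)\to\|\phi_\Psi\|^2<\infty$. The variance of $Y$ is increasing in each $s_e$. So its limit superior is at most $\|\phi_\Psi\|^2$ along every local sequence.

Let $\phi^*$ be the element of least norm in the closure of $\phi_{\Psi_0}+\operatorname{cone}\{\phi_{\Psi_i}:i\ge1\}$. Define
$$\varsigma=\frac{\|\phi^*\|}{\nu_*},\qquad \varsigma_b^2=\frac1{\nu_*^2}\min_{\theta\in[0,b]^b}\Big\{\|\phi_{\Psi^\theta}\|^2+\frac{\|\theta\|^2}b\Big\}. \tag{S7}$$
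Then $\varsigma_b\downarrow\varsigma$, and $\varsigma>0$ by (S5) and (S6).

In Section S4 we now have $v(\theta^*)\le\nu_*^2\varsigma_b^2$. Also $\sqrt n\,\Psi^{\hat\theta}\ge\sqrt n\,\Psi_0\to t\nu_*$ at the true parameter. Together with (S4) and Theorem 1, this proves (a).

**Step 2: a first-order formula.** For $u=(k_0,0,k_1,\dots,0,k_m)$ put
$$C_u(M)=\mathsf l_{k_0}M_{k_00}M_{0k_1}\cdots M_{0k_m}\mathsf r_{k_m},\qquad G_u=G_{k_0k_1}\cdots G_{k_{m-1}k_m}.$$
By (S2), every $\Psi(M)$ is a polynomial in traces of products of the $C_u$ and the $\widehat G_{kk}^{-1}$.

Take $M$ for one oriented path of type $w$, with $\Gamma'=\Gamma$ and the edge weights rescaled to one. We can write
$$\mathsf r_k=\begin{pmatrix}I\\ \varrho\end{pmatrix}(I+\varrho'\varrho)^{-1/2},\qquad \mathsf l_k=(I+\varrho'\varrho)^{-1/2}\begin{pmatrix}I&\varrho'\end{pmatrix}.$$
To first order, invariance of the range of $\mathsf r_k$ gives
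$$\varrho\,G_{kk}=L_kG_{kk}+N_{k0}L_0\Theta_{0k}+N_{k0}N_{0k}\varrho ,$$
where $L_a$ is the type-$a$ block of $L$.

So the row of $\varrho$ at a vertex is $t\,\tilde q_{\gamma_+}^\top J(w')$, where $w'$ is the type of the rest of the path. Here $J(w')=0$ unless $w'=(k,0,k,\dots)$ stays in one block. If it does, and has $h\ge0$ edges, then
$$J(w')=\begin{cases}G_{kk}^{-h/2},&h\text{ even},\\ \widetilde\Theta_{0k}G_{kk}^{-(h+1)/2},&h\text{ odd}.\end{cases}$$
The formula for $\varrho'$ is the mirror image.

Concatenate type sequences by identifying their common end. Let $\widetilde\Theta_u$ be the product of the blocks of $\widetilde\Theta$ along $u$. With $X=\tilde q_{\gamma_-}\tilde q_{\gamma_+}^\top$, the coefficient of $tt'$ in $C_u(M)$ is
$$\begin{aligned}
C'_{u,w}(X)={}&\sum_{u=u_1wu_2}\widetilde\Theta_{u_1}X\widetilde\Theta_{u_2}
+\sum_{\substack{u=u_1w_1\\w=w_1w_2}}\widetilde\Theta_{u_1}XJ(w_2)
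+\sum_{\substack{u=w_2u_2\\w=w_1w_2}}J(\bar w_1)^\top X\widetilde\Theta_{u_2}\\
&+\sum_{w=w_1uw_2}J(\bar w_1)^\top XJ(w_2)-\tfrac12(OG_u+G_uO),
\end{aligned}\tag{S8}$$
where $O=\sum_{w=w_1w_2}J(\bar w_1)^\top XJ(w_2)$. Here $u_1,u_2$ have at least one edge, while $w_1,w_2$ may have none. The four sums correspond to a path that lies inside $u$, covers only its right end, covers only its left end, or covers both. The last term comes from the normalization.

Appending $h$ edges within block $k$ multiplies $\mu$ by at most $C(\sigma_k^2\sqrt{y_k})^h$, whereas $\|J\|^2\le\lambda_{\min}(G_{kk})^{-h}$. The product decays geometrically. Thus appending such tails with weights $J$, and summing over $h$, is a bounded operation in the $\mu$-weighted norm.

**Step 3: the least favorable direction.** Define
$$\dot C_u=\sum_w\mu(w)\,C'_{u,w}(\phi^*(w)),\qquad \dot G_{kl}=\dot C_{(k,0,l)} .$$
The series converge by the tail bound. The matrix $\dot G$ is symmetric, because (S8) respects reversal and transposition.

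By the chain rule, $\langle\phi^*,\phi_\Psi\rangle$ is the derivative of $\Psi$ when each $C_u$ moves from $G_u$ in direction $\dot C_u$. For pure $\Psi$ it equals $d\Psi(\dot G)$. Minimality of $\phi^*$ gives
$$\langle\phi^*,\phi_{\Psi_i}\rangle\ge0\quad(i\ge1),\qquad d\Psi_0(\dot G)=\langle\phi^*,\phi_{\Psi_0}\rangle=\|\phi^*\|^2. \tag{S9}$$

Let $\mathfrak A$ be the algebra generated by the blocks of $\widetilde\Theta$. It is closed under transposition. Its feature blocks are spanned by the products $G_u$, and it contains each $G_{kk}^{-1}$. By (S8), it contains every $\phi_\Psi(w)$, and hence every $\phi^*(w)$ and $\dot C_u$.

Apply (S9), with both signs, to the Type I control of the word
$$(\pi_{k_0}x_{k_0})\,x_{k_1}\cdots x_{k_{m-1}}\,(\pi_{k_m}x_{k_m})(\pi_{l_1}x_{l_1})\cdots(\pi_{l_s}x_{l_s}).$$
By (S2), this gives $\operatorname{tr}[\{\dot C_u-dG_u(\dot G)\}G_{u'}]=0$ for every $u'$ from $k_m$ to $k_0$. The transpose of the matrix in braces lies in the span of these $G_{u'}$. Therefore
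$$\dot C_u=dG_u(\dot G)=\sum_{i=1}^mG_{k_0k_1}\cdots\dot G_{k_{i-1}k_i}\cdots G_{k_{m-1}k_m}. \tag{S10}$$

Next let $\Omega\succeq0$ be the negative part of the compression of $\dot G$ to $\ker G$. Let $a$ be the square root of the sum of $\Omega$ and the projector on the range of $G$. Then $a\in\mathfrak A$, so $a$ is a limit of the matrices used in Type II controls.

Since $\operatorname{rank}G=D_r$, variation of $a$ does not contribute to the derivative of $\mathrm e_{D_r+1}(a^\top aG)$. That derivative in direction $\dot G$ is
$$\mathrm e_{D_r}(G)\langle\Omega,\dot G\rangle_F=-\mathrm e_{D_r}(G)\|\Omega\|_F^2 .$$
By (S9), $\Omega=0$. Hence, for each $\varepsilon>0$,
$$G+s(\dot G+\varepsilon I)\succeq0\quad\text{for all sufficiently small }s\ge0. \tag{S11}$$

**Step 4: identification of the score.** Call $\phi\in\mathcal H$ *harmonic* if, for every $w$ ending in type $a$,
$$\phi(w)=\sum_{a'}\phi(w,a')\widetilde\Theta_{a'a}.$$
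By symmetry, the corresponding identity holds at the left end. Iterating gives
$$\sum_{u_1,u_2}\widetilde\Theta_{u_1}^\top\phi(u_1wu_2)\widetilde\Theta_{u_2}^\top=\phi(w), \tag{S12}$$
where the sum is over $u_1,u_2$ of any prescribed lengths.

Define $\phi^S(k,0,l)=\dot G_{kl}/(\sigma_k\sigma_l)^2$, and let $\phi^S$ vanish on other sequences. We claim that $\phi^S-\phi^*$ is orthogonal to every harmonic $\phi$.

Define families $\psi_m$ by
$$\langle\psi_m(w),X\rangle_F=\frac1m\sum_u\langle\phi(u),C'_{u,w}(X)\rangle_F,$$
summing over all $u=(k_0,0,\dots,k_m)$ with $2m$ edges.

By (S12), the first sum in (S8) contributes $\phi(w)$ times the number of possible positions of $w$, divided by $m$. This ratio is at most one and tends to one.

In the second and third sums, (S12) collapses the sum over $u_1$ or $u_2$. What remains is a value of $\phi$ with a tail appended. If the overlap with $u$ has no edge, that value is replaced by the fixed matrix $\widetilde\Theta_{k0}\phi(0,k)$ or its transpose. The normalization terms collapse to the same fixed matrices. The fourth sum appends two tails to $\phi(u)$.

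By the tail bound, all these remaining contributions have norm $O(\|\phi\|/m)$. Thus $\psi_m\to\phi$. Using (S10) and (S12),
$$\langle\phi^*,\phi\rangle=\lim_m\frac1{2m}\sum_u\langle\phi(u),\dot C_u\rangle_F=\frac12\sum_{k,l}\langle\phi(k,0,l),\dot G_{kl}\rangle_F=\langle\phi^S,\phi\rangle,$$
as claimed.

For $w$ ending in type $a$ and a matrix $\Xi$ on its block, consider the family with value $y_a\Xi$ at $w$ and $-\sigma_{aa'}^{-2}\Xi\widetilde\Theta_{aa'}$ at each $(w,a')$. Here $\sigma_{aa'}$ is the noise level on edges between types $a$ and $a'$. Add its reversed transpose, and call the result a *divergence*. Its inner product with $\phi$ is
$$y_a\mu(w)\Big\langle\Xi,\ \phi(w)-\sum_{a'}\phi(w,a')\widetilde\Theta_{a'a}\Big\rangle_F .$$
So the harmonic families form the orthogonal complement of the divergences. Consequently, for every $\varepsilon>0$, some finite sum $\mathsf d$ of divergences satisfies
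$$\|\phi^S-\mathsf d\|\le\|\phi^*\|+\varepsilon. \tag{S13}$$

**Step 5: part (b).** Put $n_0=n$ and $n_k=p_k$. Draw the vectors $\tilde q_v$ of type $a$ independently from $N(0,I/n_a)$, independently of the Gaussian noise. For $s\geq0$ in a bounded interval, let
$$G_s=G+s(\dot G+\varepsilon I)/\sqrt n ,$$
which is positive semidefinite for large $n$ by (S11). Generate $Z_{vv'}=\tilde q_v^\top\widetilde\Theta^{(s)}\tilde q_{v'}+W_{vv'}$, where $\widetilde\Theta^{(s)}$ is built from $G_s$. For a test $\psi(Z)\in[0,1]$, let $\beta_n(s)=\mathbb E_s\psi$.

Let $U$ collect the feature vectors, and let $\Sigma=\operatorname{diag}(\sigma_k^2I_{p_k})$. Given $U$, the columns of the stacked matrix $Z$ are independent $N(0,(UG_sU^\top+\Sigma)/n)$. The heat equation and integration by parts in $W$ give
$$\beta_n'(s)=\frac{\sqrt n}2\,\mathbb E_s\Big[\psi\,\operatorname{tr}\{(\dot G+\varepsilon I)U^\top\Sigma^{-1}(WW^\top-\Sigma)\Sigma^{-1}U\}\Big].$$
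The terms from the diagonal of $WW^\top-\Sigma$ have second moment $O(1/n)$. Therefore
$$\beta_n'(s)=\mathbb E_s[\psi\,Y(\phi^{S,\varepsilon})]+o(1),$$
where $\phi^{S,\varepsilon}$ is $\phi^S$ with $\dot G+\varepsilon I$ in place of $\dot G$.

We next show that a divergence contributes nothing to this expectation. For its data $(w,\Xi)$, put
$$\xi_v=n^{-1/2}\sum_{\gamma:\,w_\gamma=w,\ \gamma_+=v}W_\gamma\,\Xi^\top\tilde q_{\gamma_-}.$$
Integrating by parts in $\tilde q_v$ with $Z$ fixed gives
$$\mathbb E_s\Big[\psi\sum_v\Big\{\xi_v^\top\Big(n_a\tilde q_v-n\sum_{v'}\sigma_{vv'}^{-2}W_{vv'}\widetilde\Theta^{(s)}\tilde q_{v'}\Big)-\operatorname{div}_v\xi_v\Big\}\Big]=0 .$$
The first term, together with the terms having $v'\notin\gamma$, equals $Y$ of the divergence up to $o_{L^2}(1)$.

If $v'$ precedes $v$ on $\gamma$, its term combines with $\operatorname{div}_v\xi_v$ to produce the centered factor $\sigma_{vv'}^{-2}W_{vv'}^2-1/n$. Any other $v'\in\gamma$ closes a cycle. For a path with $\ell$ edges, these two cases give $O(n^{\ell+1})$ centered terms, each with second moment $O(n^{-\ell-2})$. Each is correlated with boundedly many others. Their total second moment is therefore $O(1/n)$.

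It follows that $\beta_n'(s)=\mathbb E_s[\psi\,Y(\phi^{S,\varepsilon}-\mathsf d)]+o(1)$, uniformly in $s$. The law of this $Y$ does not depend on $s$. By Section S2, applied conditionally on $\tilde q$, it converges to $N(0,\lambda^2)$ with bounded second moments. By (S13), $\lambda\le\|\phi^*\|+C\varepsilon$.

Among tests with a given mean, $\mathbb E[\psi Y]$ is maximized by thresholding $Y$. Hence
$$\beta_n'(s)\le\lambda\,\Phi'\big(\Phi^{-1}(\beta_n(s))\big)+o(1). \tag{S14}$$

With probability tending to one, the random signals satisfy Assumption 1 and have Gram matrix $G+o(1)$. The empirical Gram matrix of the subject vectors $\tilde q_v$ is $I+o_p(1)$. By (1) and the min–max principle, the realized eigenvalues are $\nu_i(G_s)\{1+o_p(1)\}$.

At $s=0$ the null holds exactly, so $\limsup\beta_n(0)\le\alpha$. Comparison with the solution of the differential equation in (S14) gives
$$\limsup_n\beta_n(s)\le\Phi(\lambda s-z_\alpha).$$

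By (S9), $\sqrt n\,\Delta_r$ converges in probability to $s\{\|\phi^*\|^2+O(\varepsilon)\}/\nu_*$. Choose $s$ so that this limit is $t$. Then $\lambda s\le t/\varsigma+O(\varepsilon)$. Some deterministic local sequence has power at most the average $\beta_n(s)+o(1)$. A diagonal choice as $\varepsilon\to0$ proves (b). ∎

## S6 Proof of Proposition 6

We use color-coding (Alon et al., 1995). Each term has at most $m=O(\log n)$ vertices. Color the vertices independently with $m$ colors. A given term has distinct colors with a known probability, which is at least $e^{-m}$. Dynamic programming over color sets computes the sum of these terms, divided by their probabilities, in time $2^mn^{O(1)}$.

Average over polynomially many colorings. For any fixed $a'$, Hoeffding's inequality and a union bound over vertex sets show that, with probability tending to one, every term receives a weight within $n^{-a'}$ of one.

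Condition on such colorings and expand the error as in (S3). Use $|B_{vv'}|\le\|q_v\|\|q_{v'}\|$ and $\sum\|q_v\|^2\le C$. The coefficients of $f_k$ are at most $n^C$, and a pattern can be placed in at most $(Cm)^{h+C}$ ways. So its error coefficient is at most $n^{C-a'}(Cm)^hg(\mathcal S)$.

By Lemma S2(b), the error is $O(n^{C-a'})$ in $L^2$. The same bound applies to each of the $O(n^2)$ jackknife terms. Taking $a'$ large completes the proof. ∎
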